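# Weisfeiler and Leman Merge Their Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order graph neural networks pass messages between $k$-tuples of vertices that differ in one position. Architectures known to match the $k$-dimensional Weisfeiler–Leman algorithm ($k$-WL) treat the $k$ positions as $k$ different relations, and it has been asserted that merging them into one neighborhood loses expressive power. We determine when this is true. For every $k\ge3$, ordinary color refinement on the untyped graph of $k$-tuples computes exactly the stable partition of the $k$-WL, and it needs at most $3t+1$ iterations to distinguish graphs that the $k$-WL distinguishes in $t$. Hence, a network with a single neighborhood sum per layer matches the $k$-WL. For the sparse, local variant of the algorithm, the answer is the opposite. For every $k\ge2$, merging the local neighborhoods strictly loses power, even if all global neighborhoods remain available separately. On connected graphs, raising the order by two makes up for this loss.

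## 1 Introduction

Message-passing graph neural networks (GNNs) are bounded by the $1$-dimensional Weisfeiler–Leman algorithm, or color refinement, and suitable parameters attain this bound (Morris et al., 2019; Xu et al., 2019). The standard route to more expressive models is to pass messages between $k$-tuples of vertices. This yields architectures aligned with the $k$-WL (Maron et al., 2019; Grohe, 2021; Müller and Morris, 2024) or with its local variant, the $\delta$-$k$-LWL (Morris et al., 2020; Zhang et al., 2024).

These architectures are multi-relational even when the input graph is not. Two tuples are $j$-neighbors if they differ exactly in position $j$, and each position receives its own aggregation, weight matrix, or attention head. The simplest alternative is to sum over all neighbors at once. The original $k$-GNN of Morris et al. (2019) aggregates in this way, although it works on sets. On tuples, this amounts to running an ordinary GNN on the *Hamming graph*, whose vertices are the $k$-tuples, labeled by their atomic types.

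There is good reason to expect a loss. On general multi-relational graphs, forgetting which relation delivered which message strictly weakens color refinement (Barceló et al., 2022). Accordingly, Zhao et al. (2022, Section 3.1) describe the $k$-WL as similar to color refinement on the graph of tuples, "but more powerful as it orders subgroups of neighbors". To our knowledge, neither a separating example nor a simulation for general $k$ is known. The same question arises for local architectures, where merging gives an ordinary GNN on a Cartesian power of the input graph.

**Present Work.** We answer both questions for every order $k$.

- For $k\ge3$, merging the $k$ neighborhoods of the $k$-WL does not change the stable partition of the tuples, contrary to the above expectation. This holds on all labeled, directed, multi-relational graphs. For distinguishing graphs, the overhead in depth is a constant factor, independent of $k$.
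- For every $k\ge2$, we construct two graphs that the $\delta$-$k$-LWL distinguishes and its merged version does not, even with the help of all global neighborhoods.
- On connected graphs, the merged local algorithm of order $k+2$ is at least as strong as both the $\delta$-$k$-LWL and the $k$-WL.

Appendix A.1 discusses related work, and Appendices B and C contain all proofs.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, use $\{\!\{\dots\}\!\}$ for multisets, and denote the permutations of $[k]$ by $S_k$.

A *(labeled, multi-relational) graph* $G=(V(G),R_1,\dots,R_r,\ell)$ consists of a finite, non-empty vertex set, relations $R_i\subseteq V(G)^2$, and a labeling $\ell\colon V(G)\to\mathbb N$. It is *undirected* if all relations are symmetric. It is *simple* if it is undirected and has one relation and no loops. In that case, $N(v)$ is the set of neighbors of $v$.

The *atomic type* $\mathsf{atp}(\mathbf v)$ of a tuple records the labels of its entries and the equalities and relations among them. A tuple is *injective* if its entries are distinct. We write $\mathbf v[j\to w]$ for $\mathbf v$ with its $j$th entry replaced by $w$, and $\mathbf vw$ for $\mathbf v$ with $w$ appended. The *face* $\mathbf v_{-j}$ arises by deleting the $j$th entry. For a map $\sigma$ from $[m]$ to the positions of $\mathbf v$, let $\mathbf v\circ\sigma=(v_{\sigma(1)},\dots,v_{\sigma(m)})$.

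**The Weisfeiler–Leman Algorithm.** Let $k\ge2$. The $j$-neighbors of $\mathbf v$ in $V(G)^k$ form the set $N_j(\mathbf v)=\{\mathbf v[j\to w]\mid w\ne v_j\}$. The (oblivious) $k$-WL starts from $C^{(0)}=\mathsf{atp}$ and computes
$$C^{(t+1)}(\mathbf v)=\Big(C^{(t)}(\mathbf v),\ \big(\{\!\{C^{(t)}(\mathbf x)\mid \mathbf x\in N_j(\mathbf v)\}\!\}\big)_{j\in[k]}\Big).\tag{1}$$
Allowing $w=v_j$ gives an equivalent algorithm, since a tuple retains its own color. On simple graphs, the $\delta$-$k$-LWL uses the same rule with the *local* neighborhoods $N_j^{\mathrm{loc}}(\mathbf v)=\{\mathbf v[j\to w]\mid w\in N(v_j)\}$.

We regard colors as nested tuples, so they can be compared across graphs. Two tuples have the same *stable color* $C^{(\infty)}$ if their colors agree in every iteration. An algorithm *distinguishes* two graphs in $t$ iterations if their multisets of colors differ after iteration $t$.

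**Graph Neural Networks.** On a simple graph, a basic GNN layer computes
$$\mathbf h_v^{(t+1)}=\phi\Big(\mathbf h_v^{(t)}\mathbf W_0^{(t)}+\sum_{w\in N(v)}\mathbf h_w^{(t)}\mathbf W_1^{(t)}+\mathbf b^{(t)}\Big),\tag{2}$$
starting from one-hot encodings of the labels. We use the following result of Morris et al. (2019, Theorems 1 and 2). Vertices with the same color after $t$ iterations of color refinement have the same feature after $t$ layers. Moreover, for every simple graph, there are parameters, with $\phi=\mathsf{sign}$, for which the converse holds as well.

## 3 Merged Weisfeiler–Leman Algorithm

Let $N(\mathbf v)=N_1(\mathbf v)\cup\dots\cup N_k(\mathbf v)$. The *merged $k$-WL* ($k$-MWL) starts from $M^{(0)}=\mathsf{atp}$ and computes
$$M^{(t+1)}(\mathbf v)=\Big(M^{(t)}(\mathbf v),\ \{\!\{M^{(t)}(\mathbf x)\mid \mathbf x\in N(\mathbf v)\}\!\}\Big).\tag{3}$$
This is color refinement on the Hamming graph. The edges of that graph carry no types and depend only on $|V(G)|$ and $k$.

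**Relationship Between the $k$-MWL and the $k$-WL.** One direction is immediate.

**Proposition 1.** *Let $k\ge2$ and $t\ge0$, and let $\mathbf v$ and $\mathbf v'$ be $k$-tuples in graphs $G$ and $H$. If $C^{(t)}(\mathbf v)=C^{(t)}(\mathbf v')$, then $M^{(t)}(\mathbf v)=M^{(t)}(\mathbf v')$.*

Our first main result is the converse for stable colors.

**Theorem 2.** *Let $k\ge3$, and let $G$ and $H$ be labeled, multi-relational graphs. Then for all $\mathbf v$ in $V(G)^k$ and $\mathbf v'$ in $V(H)^k$,*
$$M^{(\infty)}(\mathbf v)=M^{(\infty)}(\mathbf v')\iff C^{(\infty)}(\mathbf v)=C^{(\infty)}(\mathbf v').$$

The proof uses tuples with a repeated entry to store the colors of faces. An injective tuple sees these stored colors only in unordered pairs. However, the pairs overlap, and together they determine the tuple's color up to an odd permutation of its entries. This ambiguity cancels when information flows back to the faces. A separate argument then shows that it cannot persist in the stable coloring.

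The simulation also has small overhead.

**Theorem 3.** *Let $k\ge3$ and $t\ge0$. Then the following holds:*

- *If $\mathbf v$ and $\mathbf v'$ are non-injective and $M^{(3t)}(\mathbf v)=M^{(3t)}(\mathbf v')$, then $C^{(t)}(\mathbf v)=C^{(t)}(\mathbf v')$.*
- *If the $k$-WL distinguishes two graphs in $t$ iterations, then the $k$-MWL distinguishes them in $3t+1$ iterations.*

The first item covers vertex- and link-level tasks, which are read off the tuples $(u,\dots,u)$ and $(u,v,\dots,v)$.

**On the Case $k=2$.** The restriction to $k\ge3$ is necessary.

**Proposition 4.** *The $2$-MWL and the $2$-WL distinguish the same undirected graphs. There are two directed graphs that the $2$-WL distinguishes and the $2$-MWL does not.*

**Consequences for Higher-order Architectures.** On the Hamming graph, Equation 2 becomes
$$\mathbf h_{\mathbf v}^{(t+1)}=\phi\Big(\mathbf h_{\mathbf v}^{(t)}\mathbf W_0^{(t)}+\sum_{\mathbf x\in N(\mathbf v)}\mathbf h_{\mathbf x}^{(t)}\mathbf W_1^{(t)}+\mathbf b^{(t)}\Big),\tag{4}$$
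with one-hot encodings of the atomic types as initial features.

**Corollary 5.** *Let $k\ge3$. For every finite family of graphs, there are a depth $T$ and parameters for Equation 4 such that all $k$-tuples $\mathbf v$ and $\mathbf v'$ in graphs of the family satisfy*
$$\mathbf h^{(T)}_{\mathbf v}=\mathbf h^{(T)}_{\mathbf v'}\iff C^{(\infty)}(\mathbf v)=C^{(\infty)}(\mathbf v').$$

The closest earlier result is due to Barceló et al. (2022). They show that relations can share one weight matrix if each relation scales its messages by its own, suitably chosen factor. They also show that merely adding a relation vector to each message gives a strictly weaker algorithm. On the graph of tuples, with one relation per position, their two algorithms are the $k$-WL and the $k$-MWL. By Corollary 5, the gap between them closes in this setting, and all scaling factors can equal one.

## 4 Limitations of Merging Local Neighborhoods

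For simple graphs, the *merged local $k$-WL* ($k$-MLWL) is given by Equation 3 with $N(\mathbf v)$ replaced by
$$N^{\mathrm{loc}}(\mathbf v)=N_1^{\mathrm{loc}}(\mathbf v)\cup\dots\cup N_k^{\mathrm{loc}}(\mathbf v).$$
This is color refinement on the $k$th Cartesian power of $G$, labeled by atomic types. As in Proposition 1, the $\delta$-$k$-LWL is at least as strong.

We prove our lower bound for a stronger algorithm, the $k$-MLWL$^*$. It extends Equation 1 by one further component, the multiset of colors in $N^{\mathrm{loc}}(\mathbf v)$. Hence, it refines both the $k$-WL and the $k$-MLWL.

**Theorem 6.** *For every $k\ge2$, there are connected, labeled, simple graphs $G_0$ and $G_1$ such that:*

- *The $\delta$-$k$-LWL distinguishes $G_0$ and $G_1$ in $k+1$ iterations.*
- *The $k$-MLWL$^*$, and thus the $k$-MLWL, does not distinguish them in any number of iterations.*

In the two graphs, moving the first entry of certain tuples and moving the second entry have opposite effects on a parity. The graphs differ in which move has which effect. The parity depends on all $k$ entries, so no entry is free to record which position has moved.

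Consequently, an ordinary GNN on the $k$th Cartesian power cannot match the $\delta$-$k$-LWL, regardless of its depth and width.

**Recovering the Loss.** Two additional entries can serve as a movable marker that singles out one position at a time.

**Proposition 7.** *Let $k\ge2$. If the $\delta$-$k$-LWL or the $k$-WL distinguishes two connected, labeled, simple graphs, then so does the $(k+2)$-MLWL.*

## 5 Conclusion

We determined when higher-order message passing needs to know which position of a tuple has changed. For the $k$-WL with $k\ge3$, it does not: the algorithm is equivalent to color refinement on the Hamming graph. For the local algorithm, this information is necessary at every order $k\ge2$. Our results concern ordered tuples and do not cover variants that replace tuples by sets. We do not know whether the factor three in Theorem 3 or the two additional entries in Proposition 7 are optimal.

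## A Appendix

### A.1 Related Work

**Higher-order GNNs.** The simulations of the $k$-WL by Maron et al. (2019), Grohe (2021), and Müller and Morris (2024) all aggregate each position separately, as do the local architectures of Morris et al. (2020) and Zhang et al. (2024). Bar-Shalom et al. (2024) express subgraph GNNs as message passing on a Cartesian product with several edge types. Morris et al. (2017, 2019) and Zhao et al. (2022) study algorithms on sets or multisets of vertices. These change the objects being colored, whereas we change only the aggregation.

**Relational GNNs.** Barceló et al. (2022) separate relational color refinement from its weak version by a four-vertex graph, in which two vertices receive the same two messages through exchanged relations. Theorem 6 realizes such an exchange between two tuple positions. Theorem 2 shows that it cannot survive between global neighborhoods.

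**Lower Bounds.** The graphs of Theorem 6 use the parity gadgets of Cai et al. (1992). Lemma 12 is a linear-algebraic form of the usual argument for such gadgets; see also Atserias et al. (2009). The new step is to match a move in one position with a move in another.

### A.2 The Weisfeiler–Leman Algorithm and Types

Fix $k$. For a tuple $\mathbf u$ of length $m\le k$, let $\mathsf{tp}_t(\mathbf u)$ be the set of formulas satisfied by $\mathbf u$ in $k$-variable first-order logic with counting quantifiers, restricted to quantifier rank at most $t$ and free variables among $x_1,\dots,x_m$. Two $k$-tuples have the same color $C^{(t)}$ if and only if they have the same type $\mathsf{tp}_t$ (Cai et al., 1992; see Grohe, 2021, for the oblivious version). We use three standard properties, all valid across graphs.

- **(T1)** For a fixed map $\sigma\colon[m']\to[m]$ with $m'\le k$, the type $\mathsf{tp}_t(\mathbf u)$ determines $\mathsf{tp}_t(\mathbf u\circ\sigma)$.
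- **(T2)** If $m<k$, then $\mathsf{tp}_{t+1}(\mathbf u)$ and $\{\!\{\mathsf{tp}_t(\mathbf uw)\mid w\in V(G)\}\!\}$ determine each other.
- **(T3)** The type $\mathsf{tp}_t$ of a $k$-tuple is determined by its atomic type and the types $\mathsf{tp}_t$ of its $k$ faces. For $k\ge3$, the faces suffice.

Property (T3) holds because every formula is a Boolean combination of atomic formulas, which have at most two variables, and quantified formulas, which have at most $k-1$ free variables. On any finite family of graphs, all these partitions stabilize. Hence, the properties also hold for $t=\infty$.

## B Missing Proofs in Section 3

**Proof of Proposition 1.** We use induction on $t$, the case $t=0$ being trivial. If the colors $C^{(t+1)}$ agree, then the $j$-neighbors can be paired so that $C^{(t)}$, and thus $M^{(t)}$, is preserved. Taking the union over $j$ shows that the colors $M^{(t+1)}$ agree. ∎

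### B.1 Simulating One Iteration

Throughout Subsections B.1 and B.2, let $k\ge3$. If $M^{(s+1)}(\mathbf x)=M^{(s+1)}(\mathbf x')$, there is a bijection from $N(\mathbf x)$ to $N(\mathbf x')$ that preserves $M^{(s)}$. In particular, it preserves the *equality pattern*, that is, the set of pairs of positions holding equal entries.

**Lemma 8.** *The following holds for all $s\ge0$.*

1. *If $M^{(s)}(\mathbf x)=M^{(s)}(\mathbf x')$, then $M^{(s)}(\mathbf x\circ\pi)=M^{(s)}(\mathbf x'\circ\pi)$ for all $\pi$ in $S_k$.*
2. *If $M^{(s+1)}(\mathbf x)=M^{(s+1)}(\mathbf x')$ and $x_j$ occurs at least twice in $\mathbf x$, then $M^{(s)}(\mathbf x[j\to x_p])=M^{(s)}(\mathbf x'[j\to x'_p])$ for all $p$ in $[k]$.*
3. *If $M^{(s+1)}(\mathbf x)=M^{(s+1)}(\mathbf x')$ and $x_j$ occurs at least three times in $\mathbf x$, then $\{\!\{M^{(s)}(\mathbf x[j\to w])\mid w\text{ not in }\mathbf x\}\!\}$ equals the corresponding multiset for $\mathbf x'$.*

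*Proof.* Item 1 follows by induction on $s$, since permuting positions is an automorphism of the unlabeled Hamming graph and $\mathsf{atp}(\mathbf x)$ determines $\mathsf{atp}(\mathbf x\circ\pi)$.

Item 2 is trivial if $x_p=x_j$. In the remaining case of item 2, and in item 3, the replacement changes the equality status of at least two different pairs of positions, both containing $j$. A replacement in position $i$ affects only pairs containing $i$. Thus, every neighbor with the resulting equality pattern is a $j$-neighbor, and these neighbors are exactly the tuples in the statement. The same holds for $\mathbf x'$, so the above bijection matches them. ∎

Let $\mathcal H(s,t)$ denote the statement that any two non-injective $k$-tuples with the same color $M^{(s)}$ have the same type $\mathsf{tp}_t$. Note that $\mathcal H(0,0)$ holds.

For fixed $t$, the *profile* of an injective $k$-tuple $\mathbf v$ is the function on $S_k$ given by
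$$f_{\mathbf v}(\pi)=\mathsf{tp}_t(v_{\pi(1)},\dots,v_{\pi(k-1)}).$$
By (T1) and (T3), the profile and $\mathsf{tp}_t(\mathbf v)$ determine each other. For a function $f$ on $S_k$, put $f^\rho(\pi)=f(\rho\pi)$, so that $f_{\mathbf v\circ\rho}=f_{\mathbf v}^{\rho}$.

We call $\mathbf v$ *chiral* if $f_{\mathbf v}$ takes one value on all even permutations and a different value on all odd ones. Two chiral tuples are *mirror images* if their profiles arise from each other by exchanging these two values. For $i<k$, let $\tau_i$ be the transposition of $i$ and $k$. These transpositions generate $S_k$.

**Lemma 9.** *Assume $\mathcal H(s,t)$, and let $\mathbf v$ and $\mathbf v'$ be injective with $M^{(s+1)}(\mathbf v)=M^{(s+1)}(\mathbf v')$. Then they have the same profile or are mirror images.*

*Proof.* Write $f=f_{\mathbf v}$ and $f'=f_{\mathbf v'}$, and fix $\pi$ and $i<k$. Exactly two neighbors of $\mathbf v\circ\pi$ have equal entries in positions $i$ and $k$. One copies entry $i$ to position $k$, and the other copies entry $k$ to position $i$. Their first $k-1$ entries have the types $f(\pi)$ and $f(\pi\tau_i)$, respectively. Both neighbors are non-injective. By Lemma 8(1), $\mathcal H(s,t)$, and (T1),
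$$\{\!\{f(\pi),f(\pi\tau_i)\}\!\}=\{\!\{f'(\pi),f'(\pi\tau_i)\}\!\}.\tag{5}$$

If $f$ and $f'$ agree at some $\pi$, then by Equation 5 they agree at every $\pi\tau_i$, and hence everywhere. Otherwise, Equation 5 gives $f(\pi\tau_i)=f'(\pi)$ and $f'(\pi\tau_i)=f(\pi)$ for all $\pi$ and $i$. Writing a permutation as a product of the $\tau_i$, we see that $f$ equals $f(\mathrm{id})$ on even permutations and $f'(\mathrm{id})$ on odd ones. For $f'$, the two values are exchanged. ∎

The next lemma shows that the faces are unaffected by this ambiguity.

**Lemma 10.** *$\mathcal H(s,t)$ implies $\mathcal H(s+3,t+1)$.*

*Proof.* Let $\mathbf x$ and $\mathbf x'$ be non-injective with the same color $M^{(s+3)}$. Let $\mathbf u$ and $\mathbf u'$ list their distinct entries in order of first occurrence. These tuples have the same length $m<k$. By (T1), it suffices to show that $\mathsf{tp}_{t+1}(\mathbf u)=\mathsf{tp}_{t+1}(\mathbf u')$.

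By $\mathcal H(s,t)$ and (T1), we have $\mathsf{tp}_t(\mathbf u)=\mathsf{tp}_t(\mathbf u')$ and $\mathsf{tp}_t(\mathbf uu_i)=\mathsf{tp}_t(\mathbf u'u'_i)$ for all $i$. In view of (T2), it remains to prove that
$$\{\!\{\mathsf{tp}_t(\mathbf uw)\mid w\text{ not in }\mathbf u\}\!\}=\{\!\{\mathsf{tp}_t(\mathbf u'w)\mid w\text{ not in }\mathbf u'\}\!\}.\tag{6}$$

*Case $m\le k-2$.* Either some entry of $\mathbf x$ occurs at least three times, or two entries occur twice. In the latter case, we overwrite one occurrence of the first with the second, in both tuples. This keeps the sets of entries, and by Lemma 8(2) the colors $M^{(s+2)}$ still agree.

In both cases, Lemma 8(3) now applies to some position $j$. The tuples in its multisets are non-injective and contain $w$ and all entries of $\mathbf u$, or of $\mathbf u'$, in fixed positions. Thus, Equation 6 follows from $\mathcal H(s,t)$ and (T1).

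*Case $m=k-1$.* By Lemma 8(1), we may assume that $\mathbf x=\mathbf uu_p$ and $\mathbf x'=\mathbf u'u'_p$ for some $p$. Lemma 8(2) then gives
$$M^{(s+2)}(\mathbf uu_i)=M^{(s+2)}(\mathbf u'u'_i)\quad\text{for all }i<k.\tag{7}$$
For a type-valued function $f$ on $S_k$, let $n(f)$ be the number of vertices $w$ not in $\mathbf u$ with $f_{\mathbf uw}=f$. Define $n'(f)$ in the same way for $\mathbf u'$, and put $\Delta=n-n'$.

By Lemma 9, the color $M^{(s+1)}(\mathbf v)$ of an injective tuple determines the multiset $\{\!\{f_{\mathbf v},f_{\mathbf v}^{\tau_i}\}\!\}$, since passing to a mirror image only exchanges its two elements. The injective neighbors of $\mathbf uu_i$ are the tuples $\mathbf uw$ and $(\mathbf uw)\circ\tau_i$ for $w$ not in $\mathbf u$. In the union of their two-element multisets, $f$ has multiplicity $2(n(f)+n(f^{\tau_i}))$. Hence, Equation 7 yields
$$\Delta(f^{\tau_i})=-\Delta(f)\quad\text{for all }f\text{ and all }i<k.$$

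Suppose that $\Delta(f)\ne0$. Then $\Delta(f^\rho)\ne0$ for every $\rho$ in $S_k$, so each $f^\rho$ is the profile of an extension of $\mathbf u$ or $\mathbf u'$. It follows that $f(\rho)=f^\rho(\mathrm{id})=\mathsf{tp}_t(\mathbf u)$ for all $\rho$. Thus, $f$ is constant, and $\Delta(f)=\Delta(f^{\tau_1})=-\Delta(f)$, a contradiction. Therefore $\Delta=0$, which proves Equation 6. ∎

**Proof of Theorem 3.** By Lemma 10 and induction, $\mathcal H(3t,t)$ holds for all $t$. This is the first item.

Together with Lemma 9, it shows that $M^{(3t+1)}(\mathbf v)$ determines $\{\!\{C^{(t)}(\mathbf v\circ\pi)\mid\pi\in S_k\}\!\}$ for every tuple $\mathbf v$. The union of these multisets over all $\mathbf v$ consists of $k!$ copies of the graph's multiset of colors $C^{(t)}$. This proves the second item. ∎

### B.2 Equality of the Stable Partitions

**Proof of Theorem 2.** One direction is Proposition 1. For the other, we work with stable colors and types on $G$ and $H$, and write $M$ and $\mathsf{tp}$ for them. By Theorem 3 and Lemma 9, two tuples with the same color $M$ have the same type or are mirror images.

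Suppose, for a contradiction, that $M(\mathbf v)=M(\mathbf v')$ and that the two tuples are mirror images. Every $\mathbf v\circ\pi$ has the type of $\mathbf v$ or of $\mathbf v'$. By Proposition 1,
$$M(\mathbf v\circ\pi)=M(\mathbf v)\quad\text{for all }\pi\in S_k.\tag{8}$$
From now on, we work in $G$ and write $V=V(G)$. A function on tuples is *alternating* if permuting the entries multiplies its value by the sign of the permutation.

*Step 1: An alternating function with three values.* Let $\alpha$ and $\beta$ be the values of $f_{\mathbf v}$ on even and odd permutations. For $\mathbf u$ in $V^{k-1}$, let $c(\mathbf u)$ be $1$ if $\mathbf u$ has type $\alpha$, $-1$ if it has type $\beta$, and $0$ otherwise. By (T1), $c$ is alternating. For $\mathbf x$ in $V^k$, define
$$b(\mathbf x)=\sum_{j=1}^k(-1)^{k-j}c(\mathbf x_{-j}).$$
Then $b$ is alternating and depends only on the type of $\mathbf x$. Moving entry $j$ to the end is a permutation of sign $(-1)^{k-j}$. Hence, for a chiral tuple, all $k$ summands are equal, and $b$ takes a value in $\{0,k,-k\}$. In particular, $b(\mathbf v)=k$.

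We claim that $b$ takes only these three values on all of $V^k$. Let $D(\mathbf x)=b(\mathbf x)$ if $|b(\mathbf x)|<k$, and $D(\mathbf x)=0$ otherwise. The function $D$ is alternating, depends only on the type, and vanishes on chiral tuples. Therefore, it depends only on the color $M$.

Since $M$ is stable, the sum of $D$ over the neighbors of a tuple also depends only on that tuple's color $M$. This sum is alternating as well. By Equation 8, it vanishes at $\mathbf v$.

Now let $g(\mathbf u)=\sum_{w\in V}D(\mathbf uw)$. This function is alternating and, by (T2), depends only on $\mathsf{tp}(\mathbf u)$. As $k-1\ge2$, a transposition turns type $\alpha$ into type $\beta$. Thus, there is a constant $\gamma$ with $g=\gamma c$ on the support of $c$. Using $D(\mathbf v)=0$, we obtain
$$0=\sum_{\mathbf x\in N(\mathbf v)}D(\mathbf x)=\sum_{j=1}^k(-1)^{k-j}g(\mathbf v_{-j})=\gamma\, b(\mathbf v)=\gamma k.$$
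Hence $\gamma=0$. Since $D$ is alternating, this gives
$$0=\sum_{\mathbf u\in V^{k-1}}c(\mathbf u)g(\mathbf u)=\sum_{\mathbf x\in V^k}c(\mathbf x_{-k})D(\mathbf x)=\frac1k\sum_{\mathbf x\in V^k}b(\mathbf x)D(\mathbf x)=\frac1k\sum_{\mathbf x\in V^k}D(\mathbf x)^2.$$
Thus $D=0$, which proves the claim.

*Step 2: A partition of the vertices.* Let $\mathcal S$ be the family of $k$-element sets on whose orderings $b$ is non-zero. By Step 1, each such set has an ordering $\mathbf x$ with $b(\mathbf x)=k$. All summands of $b(\mathbf x)$ then equal $1$, so the faces of $\mathbf x$ have the same types as those of $\mathbf v$. By (T3), $\mathbf x$ has the type of $\mathbf v$.

For every $\mathbf y$ in $V^{k+1}$, we have $\sum_j(-1)^jb(\mathbf y_{-j})=0$, because the values of $c$ cancel in pairs. This yields an exchange property: if $S\in\mathcal S$ and $w\notin S$, then replacing a suitable element of $S$ by $w$ gives a member of $\mathcal S$.

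Write $x\approx y$ if $x=y$ or no member of $\mathcal S$ contains both. This is an equivalence relation. To see transitivity, let $x,y,z$ be distinct with $x\approx y\approx z$, and suppose that some $S$ in $\mathcal S$ contains $x$ and $z$. Then $y\notin S$, and the exchange property gives a member containing $y$ and at least one of $x$ and $z$, a contradiction. The relation has two further properties.

- By repeated use of (T2), the type $\mathsf{tp}(x,y)$ determines whether $x\approx y$.
- All pairs $(x,y)$ with $x\not\approx y$ have the same atomic type. Indeed, $x$ and $y$ are distinct entries of a tuple of the type of $\mathbf v$, and by Equation 8, $\mathsf{atp}(\mathbf v)$ is invariant under all permutations.

*Step 3: Exchanging two classes.* The vertices $v_1,\dots,v_k$ lie in different classes of $\approx$. Let $P$ and $Q$ be the classes of $v_1$ and $v_2$. As a $3$-cycle is even, (T1) gives $\mathsf{tp}(v_1)=\mathsf{tp}(v_2)$.

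Let $\mathbf x$ and $\mathbf y$ be tuples of the same length, at most $k$. Let $I$ and $J$ be the sets of positions where $\mathbf x$ has an entry in $P$ and in $Q$, respectively. Write $\mathbf x\simeq\mathbf y$ if the following conditions hold.

- We have $y_i\in Q$ for $i\in I$, $y_i\in P$ for $i\in J$, and $y_i=x_i$ for all other $i$.
- The subtuples $\mathbf x_I$ and $\mathbf y_I$ have the same type, and so do $\mathbf x_J$ and $\mathbf y_J$.

By the second property in Step 2, $\simeq$ preserves atomic types. By (T1), it is closed under deleting a position.

Suppose that $\mathbf x\simeq\mathbf y$ have length less than $k$. We construct a bijection $\theta$ of $V$ with $\mathbf xw\simeq\mathbf y\theta(w)$ for all $w$. If $I\ne\emptyset$, then (T2) gives a bijection under which corresponding extensions of $\mathbf x_I$ and $\mathbf y_I$ have the same type. If $I=\emptyset$, we take such a bijection for $v_1$ and $v_2$, which preserves types of vertices by (T1). In either case, it maps $P$ onto $Q$ by the first property in Step 2. We let $\theta$ agree with it on $P$. We define $\theta$ on $Q$ symmetrically, using $J$, and let it be the identity elsewhere.

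It follows by induction on $t$ that $\mathbf x\simeq\mathbf y$ implies $\mathsf{tp}_t(\mathbf x)=\mathsf{tp}_t(\mathbf y)$. The inductive step uses $\theta$ and (T2) for lengths less than $k$, and then (T3) for length $k$. Finally,
$$\mathbf v\simeq(v_2,v_1,v_3,\dots,v_k).$$
These two tuples therefore have the same type, which contradicts $\alpha\ne\beta$. ∎

**Proof of Corollary 5.** Take the disjoint union of the labeled Hamming graphs of the family, and let $T$ be the number of iterations after which color refinement stabilizes on it. The result of Morris et al. (2019) stated in Section 2 gives parameters whose features induce the partition of $M^{(\infty)}$. Now apply Theorem 2. ∎

### B.3 On the Case $k=2$

**Proof of Proposition 4.** For undirected graphs, we show by induction that $M^{(2t)}(u,u)$ determines $\mathsf{tp}_t(u)$. This is clear for $t=0$.

For $w\ne u$, the non-injective neighbors of both $(u,w)$ and $(w,u)$ are $(u,u)$ and $(w,w)$. Thus, the color $M^{(2t+1)}$ of either pair determines $\{\!\{\mathsf{tp}_t(u),\mathsf{tp}_t(w)\}\!\}$ and the set of relations joining $u$ and $w$. Given $\mathsf{tp}_t(u)$, this determines $\mathsf{tp}_t(u,w)$ by (T3). Hence, $M^{(2t+2)}(u,u)$ determines $\{\!\{\mathsf{tp}_t(u,w)\mid w\in V(G)\}\!\}$, and by (T2) also $\mathsf{tp}_{t+1}(u)$. Taking the union over $u$ recovers the graph's multiset of colors $C^{(t)}$. Together with Proposition 1, this proves the first claim.

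For the second claim, consider the unlabeled graphs on $[3]$ with edge sets $\{(1,2),(1,3)\}$ and $\{(2,1),(3,1)\}$. The $2$-WL distinguishes them by their out-degrees. However, $(u,v)\mapsto(v,u)$ is an isomorphism between their labeled Hamming graphs. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Theorem 6

Fix $k\ge2$ and put $m=k+2$. Vectors and the indices $i,l,d,\varepsilon$ are over $\mathbb F_2$, and $|x|$ denotes the sum of the coordinates of $x$.

**Construction of $G_0$ and $G_1$.** We first define a *base graph*. It has the *main nodes* $a_0,a_1,b_0,b_1,z_3,\dots,z_k$, and a *gadget node* $g_{il\mu}$ for all $i,l$ in $\mathbb F_2$ and $\mu$ in $[m]$. The node $g_{il\mu}$ is adjacent to the $k$ nodes $a_i,b_l,z_3,\dots,z_k$, and we call $i+l$ its *side*. There are two further edges, $e_a=a_0a_1$ and $e_b=b_0b_1$. Let $E$ be the set of all base edges.

Each node $p$ carries a vector space $X_p$, and each edge $e$ at $p$ carries a linear form $x\mapsto x(e)$ on $X_p$.

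1. For a main node, $X_p=\{(x^0,x^1)\in\mathbb F_2^m\times\mathbb F_2^m\mid |x^0|=|x^1|\}$. We write $\|x\|$ for this common parity. An edge to $g_{il\mu}$ has $x(e)=x^{i+l}_\mu$. The edges $e_a$ and $e_b$ have $x(e)=\|x\|$.
2. For a gadget node, $X_p=\{x\in\mathbb F_2^k\mid |x|=0\}$. The edges to $a_i,b_l,z_3,\dots,z_k$ read the coordinates $1,\dots,k$, in this order.

The graph $G_\varepsilon$ has the vertices $(p,x)$ with $x$ in $X_p$, and we say that $(p,x)$ lies *over* $p$. Two vertices $(p,x)$ and $(q,y)$ are adjacent if $e=pq$ is a base edge and
$$x(e)+y(e)=\begin{cases}\varepsilon&\text{if }e=e_a,\\ \varepsilon+1&\text{if }e=e_b,\\ 0&\text{otherwise.}\end{cases}$$
Vertices over $a_0,a_1$ have label $1$, those over $b_0,b_1$ have label $2$, those over $z_j$ have label $j$, and those over gadget nodes have label $0$.

Both graphs are connected. Two vertices over the same main node have a common neighbor if they agree in some coordinate. If they agree in none, then any third vertex over that node agrees with each of them somewhere. Moreover, every vertex over a gadget node has neighbors over all adjacent main nodes.

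Both graphs have an automorphism $\sigma$ of order two. It maps $a_i$ to $a_{i+1}$, $b_l$ to $b_{l+1}$, and $g_{il\mu}$ to $g_{i+1,l+1,\mu}$, fixes each $z_j$, and leaves the vectors unchanged.

**Frames.** A *frame* is a $k$-tuple with labels $(1,\dots,k)$, that is, a tuple
$$\big((a_i,x_1),(b_l,x_2),(z_3,x_3),\dots,(z_k,x_k)\big).$$
Its *side* is $d=i+l$, and its *syndrome* is $\gamma=x_1^d+\dots+x_k^d$ in $\mathbb F_2^m$. Note that $|\gamma|=\sum_j\|x_j\|$.

**Lemma 11.** *Let $\mathbf v$ be a frame in $G_\varepsilon$ with side $d$ and syndrome $\gamma$. All frames in $N^{\mathrm{loc}}(\mathbf v)$ have side $d+1$ and are $1$- or $2$-neighbors. The syndromes of these $1$-neighbors are the vectors of parity $|\gamma|+\varepsilon$. Those of the $2$-neighbors are the vectors of parity $|\gamma|+\varepsilon+1$. Each syndrome occurs $2^{m-1}$ times.*

*Proof.* Only moves along $e_a$ and $e_b$ preserve labels, and both change the side. A move along $e_a$ replaces $x_1$ by an arbitrary $y$ with $\|y\|=\|x_1\|+\varepsilon$. The choices of $y^{d+1}$ correspond bijectively to the syndromes of parity $|\gamma|+\varepsilon$. For each of them, there are $2^{m-1}$ choices of $y^d$. The argument for $e_b$ is the same. ∎

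**The $\delta$-$k$-LWL Distinguishes the Graphs.** After $k$ iterations, the color of a tuple determines the number of common neighbors of its entries. Indeed, this is the number of ways to reach a constant tuple by making one local move in each of the positions $1,\dots,k$, in order.

The entries of a frame have one common neighbor over $g_{il\mu}$ for each $\mu$ with $\gamma_\mu=0$, and no others. Hence, after $k$ iterations, the color determines whether a tuple is a frame with zero syndrome. After $k+1$ iterations, it determines whether such a frame has a local $1$-neighbor of the same kind. By Lemma 11, this occurs in $G_0$ and not in $G_1$. This proves the first item.

**Partial Isomorphisms.** For a set $P$ of base nodes, let $K(P)$ be the space of all $\chi$ in $\mathbb F_2^E$ such that
$$\sum_{e\ni p}\chi(e)\,x(e)=0\quad\text{for all }p\notin P\text{ and }x\in X_p.$$
Each $X_p$ is defined by one equation, which says that all coordinates sum to zero. A linear form thus vanishes on $X_p$ exactly if all its coefficients are equal. The conditions therefore read as follows.

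- **(K1)** If $g_{il\mu}\notin P$, then $\chi$ takes a single value $h_{il}^\mu$ on the edges at $g_{il\mu}$.
- **(K2)** If $z_j\notin P$, then $\chi(z_jg_{0,d,\mu})+\chi(z_jg_{1,d+1,\mu})$ is independent of $d$ and $\mu$.
- **(K3)** If $a_i\notin P$, then $\chi(a_ig_{i0\mu})$ and $\chi(a_ig_{i1\mu})$ are independent of $\mu$, and their sum is $\chi(e_a)$. If $b_l\notin P$, the same holds for $\chi(b_lg_{0l\mu})$, $\chi(b_lg_{1l\mu})$, and $\chi(e_b)$.

Call a side $d$ *open* for $P$ if every gadget node of side $d$ has a neighbor outside $P$. Call $P$ *good* if $|P|\le k+1$ and some side is open. Subsets of good sets are good.

A set without an open side contains $z_3,\dots,z_k$ and at least three of $a_0,a_1,b_0,b_1$. Hence, every set of size at most $k$ is good. A set of size $k+1$ is good unless it consists of $z_3,\dots,z_k$ and exactly three of those four nodes.

Let $P$ be good. Choose an open side $d$ and an index $\mu$ such that none of the four nodes $g_{il\mu}$ is in $P$. Such an index exists because $m>k+1$. We define a linear form on $K(P)$ by
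$$\lambda_P(\chi)=h^\mu_{0,d}+h^\mu_{1,d+1}.$$
It does not depend on the choices. If some $z_j$ is outside $P$, this follows from (K2). Otherwise, (K3) gives independence of $\mu$. If, in this case, both sides are open, then $P$ avoids both $a_0,a_1$ or both $b_0,b_1$. By (K3), the four values $h^\mu_{il}$ then sum to zero, so both sides give the same result.

The forms $\lambda_P$ have three properties.

- For $Q\subseteq P$, we have $K(Q)\subseteq K(P)$, and $\lambda_Q$ is the restriction of $\lambda_P$. Indeed, any choice of $d$ and $\mu$ for $P$ is also allowed for $Q$.
- If both ends of an edge $e$ lie in $P$, then its indicator vector $\mathbf 1_e$ is in $K(P)$, and $\lambda_P(\mathbf 1_e)=0$.
- By (K3), $\lambda_\emptyset(\chi)=(h^\mu_{00}+h^\mu_{01})+(h^\mu_{01}+h^\mu_{11})=\chi(e_a)+\chi(e_b)$.

A *shift* on a good set $P$ is a family $(s_p)_{p\in P}$ with $s_p$ in $X_p$. It maps each vertex $(p,x)$ over $P$ to $(p,x+s_p)$. We call it *valid* if
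$$\sum_{p\in P}\sum_{e\ni p}\chi(e)\,s_p(e)=\chi(e_a)+\chi(e_b)+\lambda_P(\chi)\quad\text{for all }\chi\in K(P).\tag{9}$$

**Lemma 12.** *The following holds.*

1. *The empty shift is valid, and restrictions of valid shifts are valid.*
2. *If $P\cup\{q\}$ is good, then every valid shift on $P$ extends to a valid shift on $P\cup\{q\}$.*
3. *A valid shift on $P$ is an isomorphism from the subgraph of $G_0$ induced by the vertices over $P$ to the corresponding subgraph of $G_1$.*

*Proof.* The empty shift is valid by the formula for $\lambda_\emptyset$. If $Q\subseteq P$ and $\chi$ is in $K(Q)$, then the terms with $p\notin Q$ in Equation 9 vanish. This proves item 1.

For item 2, we may assume that $q\notin P$. Consider the linear map from $K(P\cup\{q\})$ to the dual space $X_q^*$ that sends $\chi$ to $x\mapsto\sum_{e\ni q}\chi(e)x(e)$. Its kernel is $K(P)$. If we put $s_q=0$, the difference between the two sides of Equation 9 for $P\cup\{q\}$ is a linear form in $\chi$ that vanishes on this kernel. It therefore factors through a linear form on $X_q^*$, which is evaluation at some vector in $X_q$. Taking this vector as $s_q$ gives a valid shift.

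For item 3, let $e=pq$ have both ends in $P$. With $\chi=\mathbf 1_e$, Equation 9 says that $s_p(e)+s_q(e)$ is $1$ for $e$ in $\{e_a,e_b\}$ and $0$ otherwise. This is exactly the difference between the adjacency conditions of $G_0$ and $G_1$. ∎

Call a $k$-tuple $\mathbf v$ in $G_0$ and a $k$-tuple $\mathbf v'$ in $G_1$ *linked* if a valid shift maps $\mathbf v$ or $\sigma(\mathbf v)$ to $\mathbf v'$. By Lemma 12(3), linked tuples have the same atomic type.

**Lemma 13.** *A frame in $G_0$ and a frame in $G_1$ with the same side and the same syndrome are linked.*

*Proof.* After applying $\sigma$ to the first frame if necessary, both lie over $P=\{a_i,b_l,z_3,\dots,z_k\}$. Let $d=i+l$, and let $s_1,\dots,s_k$ be the differences of their vectors. Since the syndromes agree, $\sum_js_j^d=0$, and so $\sum_j\|s_j\|=0$. We verify Equation 9 for this shift.

Let $\chi$ be in $K(P)$. By (K1) and (K3), the values
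$$\alpha=h^\mu_{i+1,l},\qquad\beta=h^\mu_{i,l+1},\qquad\eta=h^\mu_{i+1,l+1}$$
are independent of $\mu$, and we have $\chi(e_a)=\alpha+\eta$ and $\chi(e_b)=\beta+\eta$. The side $d+1$ is open, so $\lambda_P(\chi)=\alpha+\beta$. Thus, the right-hand side of Equation 9 is zero.

On the left-hand side, the edges at $g_{il\mu}$ contribute $h^\mu_{il}\big(\sum_js_j^d\big)_\mu=0$. With $Z=\sum_{j\ge3}\|s_j\|$, the remaining edges contribute
$$\alpha(\|s_2\|+Z)+\beta(\|s_1\|+Z)+\eta Z+(\alpha+\eta)\|s_1\|+(\beta+\eta)\|s_2\|.$$
This equals $(\alpha+\beta+\eta)\sum_j\|s_j\|=0$. ∎

**The $k$-MLWL$^*$ Does Not Distinguish the Graphs.** We show by induction on the number of iterations that linked tuples have the same color. Initially, this holds because their atomic types agree. For the inductive step, let $\mathbf v$ and $\mathbf v'$ be linked. Since $\sigma$ preserves colors, we may assume that a valid shift maps $\mathbf v$ itself to $\mathbf v'$. We restrict it to the set $P$ of nodes below $\mathbf v$.

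*Global neighborhoods.* Fix $j$, and restrict the shift to the set $Q$ of nodes below $\mathbf v_{-j}$. For each base node $q$, the set $Q\cup\{q\}$ is good. We extend the shift to it and use the extension to map the vertices over $q$. Together, these maps form a bijection $\theta$ from $V(G_0)$ to $V(G_1)$ such that $\mathbf v[j\to w]$ and $\mathbf v'[j\to\theta(w)]$ are linked for all $w$. After removing one copy of the common color of $\mathbf v$ and $\mathbf v'$, we see that the color multisets of $N_j(\mathbf v)$ and $N_j(\mathbf v')$ agree.

*The merged local neighborhood.* We group the local neighbors by the position $j$ that moves and the base edge $pq$ along which it moves, where $v_j$ lies over $p$. Suppose first that $P\cup\{q\}$ is good. We extend the shift to this set. By Lemma 12(3), it maps the neighbors of $v_j$ over $q$ bijectively to those of $v'_j$. This pairs the two groups by linked tuples.

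Otherwise, $P\cup\{q\}$ consists of $z_3,\dots,z_k$ and three of $a_0,a_1,b_0,b_1$. Then $q\notin P$ and $pq$ is $e_a$ or $e_b$, so $P=\{a_i,b_l,z_3,\dots,z_k\}$ for some $i$ and $l$. Up to a common permutation of the positions, $\mathbf v$ and $\mathbf v'$ are therefore frames with the same side $d$. Exactly two groups remain unpaired, namely the moves along $e_a$ and those along $e_b$.

We treat these two groups together. By Lemma 11, in both graphs their union consists of frames of side $d+1$, and every vector in $\mathbb F_2^m$ occurs exactly $2^{m-1}$ times as a syndrome. By Lemma 13, the two unions can be paired by linked tuples. Hence, the color multisets of $N^{\mathrm{loc}}(\mathbf v)$ and $N^{\mathrm{loc}}(\mathbf v')$ agree, which completes the induction.

Finally, we start from the empty shift and choose the entries of a tuple one at a time, each time constructing a bijection $\theta$ as above. This yields a bijection from $V(G_0)^k$ to $V(G_1)^k$ that pairs linked tuples. The two graphs thus have the same multiset of colors in every iteration, which proves the second item of Theorem 6. ∎

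### C.2 Proof of Proposition 7

Let $G$ and $H$ be connected simple graphs that the $(k+2)$-MLWL does not distinguish. They have the same number $n$ of vertices. Let $\mathcal F$ be the space of real functions on the disjoint union of $V(G)^{k+2}$ and $V(H)^{k+2}$ that are constant on the stable color classes. It contains the indicators of atomic types. It is closed under pointwise products and under the operator $A$ that sums over $N^{\mathrm{loc}}$. Every function in $\mathcal F$ has the same total over the tuples of $G$ as over those of $H$.

Let $\Pi$ be multiplication by the indicator that the last two entries are equal. We regard $\mathcal G=\Pi\mathcal F\subseteq\mathcal F$ as an algebra of functions of $(\mathbf x,y)$, where $\mathbf x$ is a $k$-tuple and $y$ is the repeated entry. Let $A_j$ and $A_y$ be the operators that sum over the neighbors of $x_j$ and of $y$, and let $D_y$ be multiplication by the degree of $y$.

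**Moving the Marker.** Since there are no loops, a move preserves the equality of the last two entries exactly if it takes place in $\mathbf x$. Two moves that break and then restore this equality end at $y$ or at a neighbor of $y$, and either copy of $y$ may move first. Therefore,
$$\Pi A\Pi=A_1+\dots+A_k\qquad\text{and}\qquad\Pi A(1-\Pi)A\Pi=2(A_y+D_y),$$
and both operators preserve $\mathcal G$.

Applying the second operator to the constant function shows that $\mathcal G$ contains the degree of $y$. Thus, $\mathcal G$ is closed under the Laplacian $D_y-A_y$. Choose a polynomial that equals $n$ at zero and vanishes at all non-zero Laplacian eigenvalues of $G$ and $H$. As both graphs are connected, this polynomial of the Laplacian is summation over all vertices $y$. Hence, $\mathcal G$ is closed under this summation.

**Moving a Single Entry.** Let $\mathcal G_0$ be the algebra of functions in $\mathcal G$ that do not depend on $y$. For $f$ in $\mathcal G_0$ and $j$ in $[k]$, we have
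$$\mathbf 1[x_j=y]\cdot(A_1+\dots+A_k)\big(\mathbf 1[x_j\ne y]\cdot f\big)=\mathbf 1[x_j=y]\cdot A_jf,$$
because a move in $\mathbf x$ separates $x_j$ from $y$ exactly if it takes place in position $j$. Summing over $y$ shows that $A_jf$ is in $\mathcal G_0$. In particular, $\mathcal G_0$ contains the degree of $x_j$. By the above Laplacian argument, it is also closed under summation over all values of $x_j$.

An algebra of real functions on a finite set that contains the constants also contains the indicators of the level sets of its members. By induction on the number of iterations, $\mathcal G_0$ therefore contains the indicator of every color class of the $\delta$-$k$-LWL and of the $k$-WL. The total of such an indicator over one graph is $n$ times the size of the class in that graph. Since the totals agree, neither algorithm distinguishes $G$ and $H$. ∎
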